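# Patchy Outliers, Time Scaling, and the Minimax Exponent in Robust Estimation and Kalman Filtering

Claude

*Autonomous unpublished manuscript*

**Abstract.** Huber's minimax problem is studied when outliers come in patches. At most a fraction $\varepsilon$ of a scalar white normal noise sequence is replaced, in patches of at most $k$ consecutive values. The patches have independent, symmetrically distributed contents and are independent of the state, but are otherwise arbitrary. For every $0<\varepsilon<1$, the minimax mean square error for a bounded location parameter from $n\ge k^2$ observations is shown to be $(\log k)^{\gamma+o(1)}/n$ as $k\to\infty$, where $\gamma=2\log(1/(1-\varepsilon))$. The lower bound comes from a cascade of patches on many time scales. It is attained by a multiscale estimator that does not use $\varepsilon$ and is asymptotically efficient when there are no outliers. The corresponding exponent is found for filtering the output of a rapidly sampled linear system with process noise. In continuous time, any positive fraction of such patches can make the observations worthless.

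## 1. Introduction

Outliers often arrive together. A sensor sticks or a channel fades, and the resulting errors can cluster over many time scales (Mandelbrot [10]). Bounding the influence of each observation gives little protection against this. Equal outliers reinforce one another, so that the worst asymptotic variance of Huber's estimator [8] grows linearly with the length of the patches. It is natural to ask how much of this loss is unavoidable.

Below, $\mathbf N(0,1)$ is the standard normal law, $\Phi$ its distribution function, $\|\cdot\|$ the Euclidean norm, and $d_{TV}(X,X')$ the total variation distance between the laws of $X$ and $X'$. A scalar added to a vector is added to every coordinate.

Consider observations

$$z_i=s_i+v_i,\qquad i=1,\dots,n,\tag{1.1}$$

with noise $v$ independent of the signal $s$. Let $\mathbf P_n(\varepsilon,k,N)$ be the set of laws of $v$ for which there is a possibly random family of disjoint intervals of times, called *patches*, such that:

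1. each patch has at most $k$ points;
2. in every stretch of $\ell\ge N$ consecutive times, at most $\varepsilon\ell$ lie in patches;
3. given the family, the $v_i$ outside the patches are $\mathbf N(0,1)$, the noise vector on each patch has the same law as its negative, and all these variables and vectors are independent.

Write $\mathbf P_n(\varepsilon,k):=\mathbf P_n(\varepsilon,k,n)$, in which only the total number of outliers is restricted by condition 2. For $k=1$ this is Huber's symmetric contamination model, with the number of outliers capped at $\varepsilon n$. Throughout, $0<\varepsilon<1$ is fixed and

$$\gamma:=2\log\frac1{1-\varepsilon}.\tag{1.2}$$

Mitter and Schick [15], [20] connected Huber's theory with recursive estimation and derived an approximate conditional mean filter, extending Masreliez and Martin [13]. Their filter resists isolated outliers but not patches. They left open the least favorable distribution, and proposed time scaling for patches and the continuous-time case as further problems. Martin and Yohai [12] measured the influence of patches on given estimators, and Portnoy [16] and Zamar [21] studied robust location under other models of dependence. Ruckdeschel [19] solved a one-step minimax filtering problem. Chen, Koehler, Moitra, and Yau [4] obtained guarantees for adversarial outliers at independently chosen times. Banerjee and Gurvich [1] analyzed score-corrected filters for independent noise of known law. None of these gives the minimax risk under patches.

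This paper determines that risk up to a factor $(\log k)^{o(1)}$. For a constant signal, patches multiply it by $(\log k)^{\gamma+o(1)}$ (Sections 2 and 3). In particular, if patches of length $\sqrt n$ are allowed, no estimator is uniformly $\sqrt n$-consistent, however small $\varepsilon$ may be. For a rapidly sampled system with process noise, patches act like a multiplication of the observation noise variance by the same factor. In continuous time there is no shortest scale, and the loss is total (Section 4).

## 2. Least Favorable Noise

Shifts that occur with small probability $\pi$ can remove a fraction of about $2\pi\log(1/\pi)$ of the Fisher Information of a normal observation. This is known from work on sparse normal means (Bickel [2]; Donoho, Johnstone, Hoch, and Stern [6]). The loss per unit of contamination is therefore larger when the contamination is rarer. The construction below exploits this by dividing $\varepsilon$ among many time scales. Its blocks are selected as in Mandelbrot's random cascades [11].

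Call a random vector $X$ *regular* if $X=g+\xi$, where $g$ is standard normal and $\xi$ is independent of $g$, symmetric, and finitely valued. Let $e$ denote the unit vector with equal positive coordinates, in whichever dimension is required. Define

$$S_X(x):=E[e^{\mathrm T}g\mid X=x],\qquad I(X):=E\,S_X(X)^2\le1.$$

Then $S_X$ is the score for shifts along $e$, and $I(X)$ is the Fisher Information per observation for a common location parameter. If $b$ independent copies are concatenated, the score is $b^{-1/2}$ times the sum of their scores, so $I$ is unchanged.

The effect of one time scale is given by the following lemma.

**Lemma 2.1** *Fix $\rho>0$ and $0<\beta<1/3$. For an integer $J$, let $b:=\lceil J^{3\gamma+1}\rceil$ and $\mu^2:=2(1-3\beta)\log J$. Let $X_0$ be regular with $I:=I(X_0)\ge J^{-\gamma}$, and let $X$ consist of $b$ independent copies of $X_0$. Put $h:=\mu/\sqrt I$. Let $A$ be independent of $X$, equal to $h$ and to $-h$ with probability $\rho/(2J)$ each, and zero otherwise. Then, as $J\to\infty$,*

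$$I(X+Ae)\le I\,\Big[1-(1-o(1))\frac{\rho\mu^2}{J}\Big]\tag{2.1}$$

*uniformly in $X_0$.*

**Proof** Let $X':=X+Ae$ and $p_0(x):=\Pr[A=0\mid X'=x]$. Since $S_{X'}(X')=E[S_X(X)\mid X']$,

$$I-I(X')=E\,\mathrm{Var}\,[S_X(X'-Ae)\mid X'].$$

The variance of a discrete variable is $\sum_{i<j}p_ip_j(x_i-x_j)^2$. Keeping the two pairs that involve $A=0$, and using symmetry,

$$I-I(X')\ge\frac\rho J\,E\Big[p_0(X+he)\,\big(S_X(X+he)-S_X(X)\big)^2\Big].\tag{2.2}$$

The shift $he$ moves each copy of $X_0$ by $\alpha e$, where $\alpha:=h/\sqrt b$. The choice of $b$ gives

$$b\alpha^2I=\mu^2,\qquad \alpha/I\to0,\qquad b\alpha^3\to0.$$

Write $S:=S_{X_0}(X_0)$. The likelihood ratio of $X_0+\alpha e$ with respect to $X_0$ is

$$L=E[\exp(\alpha e^{\mathrm T}g-\alpha^2/2)\mid X_0]=1+\alpha S+O(\alpha^2),$$

where the remainder is bounded in $L^4$ with an absolute constant. Hence $E[SL]=\alpha I+O(\alpha^2)$ and $E[S^2L]=I+O(\alpha)$. Thus $S_X(X+he)$ has mean $(1+o(1))\mu\sqrt I$ and variance at most $2I$, while $S_X(X)$ has mean zero and variance $I$. Since $\mu\to\infty$, their difference divided by $\mu\sqrt I$ tends to 1 in probability.

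It remains to show that $p_0(X+he)\to1$ in probability. For $x\ge0$,

$$x^{1+\beta}\le1+(1+\beta)(x-1)+\tfrac12\beta(1+\beta)(x-1)^2+|x-1|^3,$$

so that $(EL^{1+\beta})^b\le\exp(\beta(1+\beta)\mu^2/2+o(1))$. Let $L_\pm$ be the likelihood ratios of $X\pm he$ with respect to $X$. Under the law of $X+he$, Markov's inequality gives

$$\Pr[L_+>J^{1-\beta}]\le J^{-\beta(1-\beta)}(EL^{1+\beta})^b=O(J^{-\beta^2}),\qquad \Pr[L_->J^{\beta/2}L_+]\le J^{-\beta/2}.$$

Therefore $(L_++L_-)/J\to0$ in probability, and $p_0\to1$ by Bayes' rule. Now (2.2) yields (2.1). QED

Iterating the lemma produces a noise in which slowly varying signals are hidden.

**Theorem 2.2** *Let $0<\gamma'<\gamma$. For all large $k$ and all $k^2\le N\le n\le N^2$, there are a regular vector $v$ with law in $\mathbf P_n(\varepsilon,k,N)$ and an integer $K\le k$ such that, for every $h\in\mathbf R^n$,*

$$d_{TV}(v+h,v)\le(\log k)^{-\gamma'/2}\|h\|+\|h-\bar h\|+o(1).\tag{2.3}$$

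*Here $\bar h$ is the average of $h$ on each successive block of length $K$, and is zero on an incomplete last block. The term $o(1)$ tends to zero as $k\to\infty$, uniformly in $N$, $n$, and $h$.*

**Proof** Choose $\rho<\gamma/2$ and $\beta$ with $2\rho(1-3\beta)>\gamma'$. Let $J$ be the largest integer with $K:=b^J\le k$. Then $\log J\sim\log\log k$.

Start from a single $\mathbf N(0,1)$ variable and apply the construction of Lemma 2.1 $J$ times. If the information falls below $J^{-\gamma}$, only concatenate at the remaining steps. The result is a regular vector of length $K$ whose information satisfies

$$I\le\max\{J^{-\gamma},\,J^{-2\rho(1-3\beta)+o(1)}\}\le(\log k)^{-\gamma'}.$$

Let $v$ be the first $n$ coordinates of a sequence of independent copies of this vector.

Call a block *selected* if its variable $A$ is nonzero, and take the maximal selected blocks as patches. Conditioning on this family does not affect the normal variables, the signs, or the selections strictly inside the patches. Hence conditions 1 and 3 hold.

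Each time lies in a patch with probability at most $1-(1-\rho/J)^J$, which tends to $1-e^{-\rho}<\varepsilon$. A stretch of length $\ell\ge N$ consists of at least $\sqrt N-2$ independent blocks of length $K$ and at most $2\ell/k$ other points. By Hoeffding's inequality, condition 2 fails with probability at most $n^2e^{-c\sqrt N}=o(1)$, for some $c>0$.

The score for a shift along $\bar h$ has second moment $I\|\bar h\|^2$. Integrating along the shift gives $d_{TV}(v+\bar h,v)\le\frac12\sqrt I\,\|h\|$. Since $v$ has an independent standard normal summand, $d_{TV}(v+h,v+\bar h)\le\frac12\|h-\bar h\|$.

Finally, condition the family of patches on satisfying condition 2. This preserves regularity and conditions 1 and 3, and changes the distance by $o(1)$. QED

**Corollary 2.3** *Let $s_i=\theta$ for all $i$, let $0<\gamma'<\gamma$, and put $\Delta:=(\log k)^{\gamma'/2}/(4\sqrt n)$. For all large $k$ and $n\ge k^2$, there is a law in $\mathbf P_n(\varepsilon,k)$ under which every estimator errs by at least $\Delta/2$ with probability at least $1/4$, either at $\theta=0$ or at $\theta=\Delta$.*

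**Proof** By (2.3), the two laws of the data are at distance at most $1/4+\Delta\sqrt k+o(1)\le1/2$. QED

## 3. Multiscale Point Estimation

The estimator of this section bounds the influence of every interval of observations. It combines blocks hierarchically, as does the remedian of Rousseeuw and Bassett [18], and examines normalized interval sums, as in multiscale testing (Dümbgen and Spokoiny [7]). It also uses McShane's extension formula [14], which serves a similar purpose in differential privacy [9], and averaging over shifted grids (Coifman and Donoho [5]). The difficulty is that the number of levels is nearly $\log k$, so that a fixed loss at each level cannot be afforded.

Let $\lambda:=\log\log k$ and $\tau:=\sqrt{2\lambda}$. Define $c$ by $e^{-c}=2\Phi(\tau)-1$, so that $c\le2/\log k$ for large $k$. Huber's truncation is replaced by the function $\psi:\mathbf R\to(-\tau,\tau)$ given by

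$$\Phi(\psi(x))-\tfrac12=e^{-c}\,(\Phi(x)-\tfrac12).\tag{3.1}$$

It is odd, satisfies $|\psi(x)|\le|x|$, and obeys

$$\log\psi'(x)=-c-d(x),\qquad d(x):=\tfrac12\,(x^2-\psi(x)^2)\ge0.\tag{3.2}$$

Thus, apart from $c$, the loss in logarithmic slope is exactly half the reduction in the square. A patch will add a variance of about $\tau^2$ per observation, and (3.2) fixes the price of removing it.

Let $B$ be the largest power of 2 with $B^{11}\le\lambda$. Throughout this section $k$ is large, so that $B\ge4$, and $n\ge k^2$. Put

$$\delta:=1/B,\qquad\eta:=B^{-4},\qquad\tau_1:=(1+\delta)\tau,\qquad\tau_2:=(1+2\delta)\tau.$$

For $y\in\mathbf R^B$ and a nonempty interval $A\subseteq\{1,\dots,B\}$, let $x_A:=|A|^{-1/2}\sum_{i\in A}y_i$. Let $\mathbf C$ be the set of $y$ with $|x_A|\le\tau_1$ for all $A$. Define

$$\omega(u):=\min_{\mathcal A}\Big[\sum_{i\notin\bigcup\mathcal A}\max(u_i,0)+2\tau_1\sum_{A\in\mathcal A}\sqrt{|A|}\Big],$$

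where $\mathcal A$ ranges over families of disjoint intervals, including the empty family. Then set

$$g_+(y):=\min_{y'\in\mathbf C}\Big[\sum_iy_i'+\omega(y-y')\Big],\qquad g(y):=\tfrac12\,[g_+(y)-g_+(-y)],$$

$$g_A(y):=\sum_{i\notin A}y_i+\sqrt{|A|}\,\psi(x_A),\qquad\Psi:=(1-\eta)\,g+\eta\,\mathrm{ave}_A\,g_A.\tag{3.3}$$

The average is over all the intervals $A$, of which there are at most $B^2$.

**Lemma 3.1** *The functions $g$, $g_A$, and $\Psi$ are odd, and are nondecreasing and 1-Lipschitz in each coordinate. On $\mathbf C$, $g(y)=\sum_iy_i$. Within the cube $[-\tau_2,\tau_2]^B$, changing the coordinates in an interval $A$ changes $\Psi$ by at most $2\tau_2\sqrt{|A|}$. In particular, $|\Psi|\le\tau_2\sqrt B$ on this cube.*

**Proof** Merging overlapping intervals does not increase the sum of the square roots of their lengths, so $\omega$ is subadditive. Hence $g_+(y+u)-g_+(y)\le\omega(u)$, and the same holds for $g$. Since $\omega(u)\le\sum_i\max(u_i,0)$, this gives monotonicity and the Lipschitz property. For $g_A$, both follow from $0<\psi'\le1$.

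If $y,y'\in\mathbf C$, then $\sum_i(y_i-y_i')\le\omega(y-y')$. This identifies $g$ on $\mathbf C$.

If $u$ is supported on $A$, then $\omega(u)\le2\tau_1\sqrt{|A|}$. So $\Psi$ changes by at most $2\tau_1\sqrt{|A|}+2\eta\tau_2|A|\le2\tau_2\sqrt{|A|}$. The last assertion follows by comparing $y$ with $-y$. QED

Now let $J$ be the least integer with $B^J>k$. A *grid* is specified by an integer $0\le\sigma<\log_2B$, which fixes the lengths $m_j:=2^\sigma B^j$ for $0\le j\le J$, and by an offset $0\le o<m_J$. Its *nodes* of level $j$ are the integer intervals $(o+lm_j,\,o+(l+1)m_j]$, $l\in\mathbf Z$. Nodes of level 0 are *leaves*, and those of level $J$ are *roots*. Each node other than a leaf has $B$ children. Note that $k<m_J<B^2k$.

For a leaf, and for a node with children $\nu_1,\dots,\nu_B$, respectively, define

$$Y_\nu(z):=|\nu|^{-1/2}\sum_{i\in\nu}\frac{\psi(\sqrt B\,z_i)}{\sqrt B},\qquad Y_\nu:=\frac{\Psi(Y_{\nu_1},\dots,Y_{\nu_B})}{\sqrt B}.\tag{3.4}$$

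By Lemma 3.1, $|Y_\nu|\le\tau_2$. Moreover, $\sqrt{|\nu|}\,Y_\nu$ is odd, and is strictly increasing and 1-Lipschitz in each $z_i$ with $i\in\nu$. Let

$$U(z):=\mathrm{ave}_{\text{grids}}\sum_{\text{roots }\nu\subseteq[1,n]}\sqrt{|\nu|}\;Y_\nu(z),\tag{3.5}$$

where $\sigma$ is uniform and $o$ is uniform given $\sigma$. The estimator $T(z)$ is the unique solution of

$$U(z-T)=0.\tag{3.6}$$

It is odd, translation equivariant, and nondecreasing in each observation. It depends on $k$ but not on $\varepsilon$.

The influence of a patch is bounded as follows. Say that an interval $P$ *cuts* a node $\nu$ if it meets $\nu$ without containing it. In that case put $b_\nu(P):=\sqrt{|P\cap\nu|}$ if $\nu$ is a leaf, and otherwise

$$b_\nu(P):=\Big(\sum_{\nu_i\subseteq P}|\nu_i|\Big)^{1/2}+\sum_{P\text{ cuts }\nu_i}b_{\nu_i}(P).$$

By Lemma 3.1 and induction, changing the data on $P$ changes $\sqrt{|\nu|}\,Y_\nu$ by at most $2\tau_2b_\nu(P)$.

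Call $P$ *active* at a node $\nu$ that it cuts if $\nu$ is a leaf, if $P$ contains a child of $\nu$, or if $P$ meets at least two children of $\nu$. The *charge* $\chi_\nu(P)$ is $b_\nu(P)^2$ when $P$ is active at $\nu$, and zero otherwise. The next lemma shows that misalignment with the grid costs almost nothing on average.

**Lemma 3.2** *There is an absolute constant $C$ such that, for every interval $P$ of length $L\le k$,*

$$\mathrm{ave}_{\text{grids}}\sum_\nu\chi_\nu(P)\le\Big(1+\frac C{\log B}\Big)L.$$

**Proof** Suppose first that $P$ meets a node in a proper end segment of length $L'$. Write $L'=L_{-1}+L_0+\dots+L_j$, where $L_i<m_{i+1}$, $L_i$ is a multiple of $m_i$ for $i\ge0$, and $L_j>0$. At that node,

$$b_\nu(P)=\sum_i\sqrt{L_i}\le\sqrt{L'}\,(1+1+\tfrac12+\tfrac14+\cdots)=3\sqrt{L'}.$$

The segments at the successive active nodes within it have total length at most $3L'$. Their total charge is thus at most $27L'$.

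If $P$ is a proper subset of a leaf, its total charge is $L$. Otherwise, let $m$ be the length of the children of the smallest node properly containing $P$, with $m:=m_J$ if there is no such node. Then $P$ consists of whole nodes of length $m$ and at most two end segments, each of length at most $\min(L,m)$. With $\zeta:=\min(1,\sqrt{m/L})$, the total charge is at most

$$L\,[(1+6\zeta)^2+54\zeta^2]\le L\,(1+102\zeta).$$

If $m_j>L$, then $m=m_j$ requires $P$ to cross a boundary of level $j$. This happens for at most a fraction $L/m_j$ of the offsets. The lengths $m_j$, over all $\sigma$ and $j$, are distinct powers of 2. Taking $\zeta=0$ in the leaf case,

$$\mathrm{ave}\;\zeta\le\frac1{\log_2B}\sum_{i\ge0}\min\Big(\sqrt{2^i/L},\;L/2^i\Big)\le\frac6{\log_2B}.\qquad\text{QED}$$

Now condition on the family of patches, fix a grid and a shift $|t|\le k^{-1/2}$, and evaluate every $Y_\nu$ at $v+t$. Let $\sqrt{|\nu|}\,D_\nu$ be the lower right derivative of $Y_\nu(v+t)$ with respect to $t$, so that $0\le D_\nu\le1$. Define

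$$G_\nu:=\exp E\log D_\nu,\qquad a:=\frac1{1+(1+2\delta)^4\lambda}.$$

The main step is the following bound on the slope.

**Lemma 3.3** *Let $\nu\subseteq[1,n]$ be a root, and let $\chi$ be the total charge of all patches at $\nu$ and its descendants. Then*

$$(1+\delta)\,G_\nu^a\ge1-\delta-(1+\delta)^2\chi/|\nu|.\tag{3.7}$$

**Proof** Call a node *covered* if it is contained in a patch. Roots are not covered. For every uncovered node $\nu$, put

$$u_\nu:=1+\delta-\frac{\mathrm{Var}\,Y_\nu}{\tau_2^2}\in[\delta,1+\delta],\qquad W_\nu:=G_\nu^a\,u_\nu^{1-a},\qquad\kappa_\nu:=\frac1{|\nu|}\sum_P\chi_\nu(P).$$

The quantity $W_\nu$ is followed from the leaves to the root.

*Leaves.* Here $\kappa_\nu$ is the fraction of contaminated points. If there is a clean point, (3.2) gives $G_\nu\ge e^{-B-1}/B\ge e^{-2B}$. Also $\mathrm{Var}\,Y_\nu\le1+\tau^2\kappa_\nu$, so $u_\nu\ge1-\kappa_\nu$. Hence

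$$1-W_\nu\le\kappa_\nu+2aB.\tag{3.8}$$

If there is no clean point, then $\kappa_\nu=1$ and (3.8) is trivial.

*Two inequalities at an internal node.* Let the children have length $m$ and values $y_i$, index their quantities by $i$, and let $\sum'$ run over the uncovered children.

Given the contents of the active patches, the $y_i$ are independent and the covered ones are constant. Apply the Efron-Stein inequality to the conditional variance, and its bounded differences form to the conditional mean [3, Ch. 3]. For $f=\Psi$, this gives

$$\mathrm{Var}\,f(y)\le{\sum}'\,\mathrm{Var}\,y_i+B\tau_2^2\kappa_\nu.\tag{3.9}$$

When no child is covered, (3.9) holds for every $f$ that is 1-Lipschitz in each coordinate.

Next, $D_\nu\ge B^{-1}\sum_ic_iD_i$, where

$$c_i:=(1-\eta)\,\mathbf 1\{y\in\operatorname{int}\mathbf C\}+\eta\,\mathrm{ave}_A\,\partial_ig_A(y)\ge B^{-6}.$$

The lower bound on $c_i$ holds because some $A$ omits $i$. The geometric mean $\exp E\log(\cdot)$ is multiplicative and superadditive, so

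$$G_\nu\ge B^{-1}{\sum}'\,G_i\exp E\log c_i.\tag{3.10}$$

*Combining slope and variance.* Suppose that $G_i^*\in[0,1]$, $u_i^*>0$, and $p,q\ge0$ satisfy

$$(G_i^*)^a(u_i^*)^{1-a}\ge W_i,\qquad G_\nu\ge\frac{e^{-p}}B{\sum}'G_i^*,\qquad u_\nu\ge\frac1B{\sum}'u_i^*-q.\tag{3.11}$$

On $[\delta,\infty)$, the derivative of $u^{1-a}$ is at most $\delta^{-a}\le1+\delta$. Together with Hölder's inequality and $e^{-ap}\ge1-ap$, this yields

$$W_\nu\ge B^{-1}{\sum}'\,W_i-(1+\delta)q-2ap.\tag{3.12}$$

*A node with covered children.* Let $\phi$ be the fraction of children that are covered, so that $\delta\le\phi\le\kappa_\nu$. By (3.9) and (3.10), conditions (3.11) hold with $G_i^*=G_i$, $u_i^*=u_i$, $p=6\log B$, and $q=\kappa_\nu-\phi$. Since $2ap\le\delta^2\le\delta\phi$,

$$1-W_\nu\le B^{-1}{\sum}'(1-W_i)+(1+\delta)\kappa_\nu.\tag{3.13}$$

*A node with no covered child.* Put

$$d_i:=\eta\,\mathrm{ave}_A\,\mathbf 1\{i\in A\}\,E\,d(x_A),\qquad\bar d:=B^{-1}\sum_id_i.$$

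On $\operatorname{int}\mathbf C$, concavity of the logarithm and (3.2) give

$$\log c_i\ge-c-\eta\,\mathrm{ave}_A\,\mathbf 1\{i\in A\}\,d(x_A).$$

Off this set, some $A$ has $d(x_A)\ge(\tau_1^2-\tau^2)/2\ge2\delta\lambda$. Since $\sum_AE\,d(x_A)\le B^7\bar d$, this event has probability at most $B^8\bar d/(2\lambda)$. Using $c_i\ge B^{-6}$ and $\lambda\ge B^{11}$,

$$E\log c_i\ge-c-(1+\delta)\,d_i^*,\qquad d_i^*:=\frac{d_i+\delta\bar d}{1+\delta}.\tag{3.14}$$

The $d_i^*$ have average $\bar d$, and each is at most $\eta B\tau_2^2/2$.

This loss of slope is matched by a reduction in variance. Given the contents of the active patches, $g_A$ is a sum of independent terms. The argument for (3.9) therefore gives

$$\mathrm{Var}\,g_A\le\sum_{i\notin A}\mathrm{Var}\,y_i+|A|\,E\,\psi(x_A)^2+B\tau_2^2\kappa_\nu.$$

By symmetry $Ey_i=0$ at $t=0$, so $|Ey_i|\le|t|\sqrt m$. Substituting $\psi(x)^2=x^2-2d(x)$ and applying (3.9) to $\sum_{i\in A}y_i$, with only the children in $A$ contributing,

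$$\mathrm{Var}\,g_A\le\sum_i\mathrm{Var}\,y_i+2B\tau_2^2\kappa_\nu+B^2t^2m-2|A|\,E\,d(x_A).$$

Now use (3.9) for $g$, and the convexity of the variance:

$$\mathrm{Var}\,Y_\nu\le B^{-1}\sum_i\mathrm{Var}\,y_i-2\bar d+(1+\eta)\tau_2^2\kappa_\nu+t^2|\nu|.\tag{3.15}$$

Take $G_i^*:=G_ie^{-(1+\delta)d_i^*}$ and $u_i^*:=u_i+2d_i^*/\tau_2^2\le1+2\delta$. By the choice of $a$,

$$(1-a)\log\frac{u_i^*}{u_i}\ge\frac{(1-a)\,d_i^*}{(1+2\delta)^3\lambda}\ge a(1+\delta)\,d_i^*.$$

Thus (3.11) holds with $p=c$ and $q=(1+\eta)\kappa_\nu+t^2|\nu|/\tau^2$, and

$$1-W_\nu\le B^{-1}{\sum}'(1-W_i)+(1+\delta)^2\kappa_\nu+2ac+2t^2|\nu|/\tau^2.\tag{3.16}$$

*Summation.* By (3.13), inequality (3.16) holds at every uncovered internal node. Iterating it down to (3.8) gives, at the root,

$$1-W_\nu\le(1+\delta)^2\chi/|\nu|+2aB+2acJ+4t^2m_J/\tau^2.$$

The last three terms total $O(B^2/\lambda)$, which is at most $\delta$ for large $k$. Since $W_\nu\le(1+\delta)G_\nu^a$, (3.7) follows. QED

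The performance of the estimator, with and without outliers, can now be stated.

**Theorem 3.4** *Let $s_i=\theta$ for all $i$. There is a $V_k=(\log k)^{\gamma+o(1)}$ such that, for all large $k$, all $n\ge k^2$, all $\theta$, and all laws in $\mathbf P_n(\varepsilon,k)$,*

$$\Pr[\,|T-\theta|\ge t\,]\le2\exp(-nt^2/V_k),\qquad0\le t\le k^{-1/2}.\tag{3.17}$$

*If there are no outliers and $\bar z$ is the sample mean, then $\sqrt n\,(T-\bar z)\to0$ in probability as $k\to\infty$ with $n\ge k^2$.*

**Proof** Condition on the patches. In each grid, the roots contained in $[1,n]$ miss at most $2B^2k$ points. Lemmas 3.2 and 3.3 therefore give, for an absolute constant $C'$,

$$\mathrm{ave}_{\text{grids}}\sum_\nu\frac{|\nu|}n\,G_\nu^a\ge x:=1-\varepsilon-\frac{C'}{\log B}.$$

By Jensen's inequality, $ED_\nu\ge G_\nu$, and the same weighted average of the $G_\nu$ is at least $x^{1/a}$. Since $EU(v)=0$, integration over the shift yields

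$$EU(v+t)\ge n\,t\,x^{1/a}.$$

A patch meets at most two roots, and these are adjacent. Hence the odd-numbered roots of a grid are independent, as are the even-numbered ones. Hoeffding's lemma, the Cauchy-Schwarz inequality, and convexity over grids give

$$E\exp\big(\alpha\,[U(v+t)-EU(v+t)]\big)\le\exp(\alpha^2n\tau_2^2)$$

for all real $\alpha$. Now $T-\theta\le-t$ if and only if $U(v+t)\le0$. The Chernoff bound and symmetry prove (3.17) with $V_k:=4\tau_2^2x^{-2/a}$. This has the stated order, because $B\to\infty$ and $1/a\sim\log\log k$.

Suppose next that there are no patches, and let $t=O(n^{-1/2})$. All nodes of level $j$ have the same $G_\nu$ and the same variance, say $G_j$ and $\Sigma_j$, with $\Sigma_0\le1$. By (3.1), $d(x)\to0$ uniformly on $|x|\le\tau/2$. Together with $d(x)\le x^2/2$ and the normal tail bound, this gives $G_0\to1$. Moreover, $cJ\to0$ and $t^2m_J\to0$. Summing over the levels in (3.10), (3.14), and (3.15),

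$$\log G_J\ge-\tfrac12(1+\delta)(1-\Sigma_J)-o(1).$$

Gaussian integration by parts gives $\Sigma_J\ge(ED_\nu)^2\ge G_J^2$. The function $\log G+\frac12(1-G^2)$ is strictly increasing on $(0,1]$ and vanishes at 1. Hence $G_J\to1$, uniformly over grids and over such $t$.

It follows that $EU(v+t)=(1-o(1))nt$, and that the covariance of $U(v+t)$ with $\sum_iv_i$ is $(1-o(1))n$. Also $\mathrm{Var}\,U(v+t)\le n$, by the Efron-Stein inequality. Therefore

$$E\Big[U(v+t)-\sum_iv_i-nt\Big]^2=o(n).$$

Since $U(v+t)$ is monotone in $t$, the second assertion follows. QED

**Corollary 3.5** *Let $s_i=\theta$ for all $i$. As $k\to\infty$, uniformly in $n\ge k^2$,*

$$\inf_{\hat\theta}\;\sup_{|\theta|\le1}\;\sup_{\mathbf P_n(\varepsilon,k)}E(\hat\theta-\theta)^2=\frac{(\log k)^{\gamma+o(1)}}n.\tag{3.18}$$

**Proof** The lower bound follows from Corollary 2.3. By (3.17), the estimator $T$ truncated to $[-1,1]$ has risk at most $2V_k/n+8\exp(-\sqrt n/V_k)$. QED

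Thus one estimator attains the minimax exponent at every contamination level, including levels above one half, and does so without asymptotic loss under nominal conditions.

## 4. Minimax Filtering

Let the state now be driven by process noise:

$$d\theta(t)=F\,\theta(t)\,dt+Q^{1/2}dw(t),\qquad s(t):=H\,\theta(t).\tag{4.1}$$

Here $w$ is a standard vector Brownian motion, $\theta(0)$ is normal and independent of $w$, and $H$ is a row vector. The output is sampled at rate $n$, so that $s_i=s(i/n)$ in (1.1), and its current value $s(1)$ is to be estimated.

Assume that the process noise reaches the output, and let $r\ge1$ be the least integer with $HF^{r-1}Q^{1/2}\ne0$. A random walk has $r=1$, and the usual position and velocity model has $r=2$. Put

$$N:=n^{1-1/(2r)}.$$

Without outliers, the error of the Kalman Filter is of order $1/N$. (This also follows from the proof below, with $V=1$ and the sample mean in place of $T$.) Thus $N$ is its effective memory, and condition 2 limits the fraction of outliers over stretches of that length or more.

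**Theorem 4.1** *For a fixed system (4.1) as above, as $k\to\infty$, uniformly in $n$ such that $N\ge k^2$,*

$$\inf_{\hat s}\;\sup_{\mathbf P_n(\varepsilon,k,N)}E\,(\hat s-s(1))^2=\frac{(\log k)^{\gamma\,(1-1/(2r))+o(1)}}N,\tag{4.2}$$

*where the infimum is over all measurable functions of $z_1,\dots,z_n$.*

**Proof** Let $V\ge1$ be bounded by a power of $\log k$, and put $m:=\lceil NV^{1/(2r)}\rceil$ and $u:=m/n$. Then $u\to0$, and

$$u^{2r-1}\asymp V/m\asymp V^{1-1/(2r)}/N.\tag{4.3}$$

Constants $C$ below depend only on the system.

*Upper bound.* Take $V=V_k$. Among the last $2rm$ observations, choose $r$ windows of length $m$, separated by gaps of length $m$. For a polynomial $\pi$ of degree less than $r$, apply $T$ to the residuals $z_i-\pi(i/n)$ in each window. Let $M(\pi)$ be the largest absolute value obtained, and let $M_0$ be the same maximum for the noise $v$ itself.

For $j<r$, the $j$th derivative of $s$ is $HF^j\theta$. Let $\pi_0$ be the Taylor polynomial of $s$ of degree $r-1$ at time $1-2ru$, and let $R$ be the supremum of $|s-\pi_0|$ on $[1-2ru,1]$. The maximal increment of $\theta$ on this interval has second moment $O(u)$, so $ER^2\le Cu^{2r-1}$.

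Since $T$ is monotone and equivariant, $M(\pi_0)\le M_0+R$. For the same reason, the time span of each window contains a point at which

$$|\pi-\pi_0|\le M(\pi)+M_0+R.$$

Lagrange interpolation at these $r$ separated points gives $|\pi-\pi_0|\le C\,(M(\pi)+M_0+R)$ throughout $[1-2ru,1]$. The continuous function $M$ therefore has a minimizer $\hat\pi$, which can be chosen measurably, and

$$|\hat\pi(1)-s(1)|\le C\,(M_0+R).$$

Let $\hat s$ be $\hat\pi(1)$ truncated to $[-n,n]$. The noise in each window has its law in $\mathbf P_m(\varepsilon,k)$. By (3.17),

$$E\big[M_0^2\,\mathbf 1\{M_0\le k^{-1/2}\}\big]\le CV/m,\qquad\Pr[M_0>k^{-1/2}]\le2r\exp(-N^{1/3}).$$

Since $n\le N^2$ and $s(1)$ is normal, the exceptional event and the truncation contribute $o(1/N)$. By (4.3), the risk is at most $CV^{1-1/(2r)}/N$.

*Lower bound.* Take $V=(\log k)^{\gamma'}$ with $0<\gamma'<\gamma$, and let $v$ be the noise of Theorem 2.2. Choose a unit vector $e_0$ with $HF^{r-1}Q^{1/2}e_0\ne0$, and set

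$$\varphi(x):=\int_0^xH\exp(Fy)\,Q^{1/2}e_0\,dy.$$

Near zero, $|\varphi(x)|\asymp x^r$ and $|\varphi'(x)|\le Cx^{r-1}$.

Let $\Delta:=c_0\sqrt{V/m}$, and obtain $w'$ from $w$ by adding the constant drift $\Delta e_0/\varphi(u)$ on $[1-u,1]$. By the Cameron-Martin formula and (4.3),

$$d_{TV}(w',w)\le C\Delta u^{1/2-r}\le Cc_0.$$

The drift raises $s(1)$ by $\Delta$. It changes the sampled signal by a vector $h$ supported on the last $m$ times, with $|h_i|\le C\Delta$ and $|h_{i+1}-h_i|\le C\Delta/m$. Thus $\|h\|\le C\Delta\sqrt m$ and $\|h-\bar h\|\le C\Delta\sqrt k=o(1)$. By (2.3),

$$d_{TV}(v-h,v)\le Cc_0+o(1).$$

For small $c_0$, the pairs $(w,v)$ and $(w',v-h)$ are therefore at distance at most $1/2$. They produce the same observations, with targets differing by $\Delta$. Hence every $\hat s$ satisfies

$$\Pr[\,|\hat s-s(1)|<\Delta/2\,]\le\Pr[\,|\hat s-s(1)-\Delta|<\Delta/2\,]+\tfrac12.$$

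The two events are disjoint, so the first has probability at most $3/4$, and the risk is at least $\Delta^2/16$. Letting $\gamma'\uparrow\gamma$ completes the proof. QED

The quantity $\log k$ counts the time scales between one sample and the longest patch. When the observations are themselves continuous, as in the Kalman-Bucy Filter, there is no limit on the number of scales. Let

$$dZ(t)=(s(t)+\xi(t))\,dt+d\tilde w(t),\qquad0\le t\le1,\tag{4.4}$$

where $\tilde w$ is a standard Brownian motion. Let $\mathbf P(\varepsilon)$ be the set of laws of random step functions $\xi$ with the following properties. The function vanishes outside a finite random family of disjoint intervals of total length at most $\varepsilon$. Given the family, its restrictions to these intervals are independent and symmetrically distributed.

**Theorem 4.2** *Let $X$ be a square integrable random vector, and let $s$ be a random element of $L^2[0,1]$. Let $(X,s)$, $\xi$, and $\tilde w$ be independent. Then, for every $0<\varepsilon<1$,*

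$$\sup_{\mathbf P(\varepsilon)}\;\inf_{\hat X}\;E\|\hat X(Z)-X\|^2=E\|X-EX\|^2.\tag{4.5}$$

*In particular, for the system (4.1), the prior mean is a minimax estimator of $\theta(1)$.*

**Proof** Take $v=g+\xi$ from Theorem 2.2, with $n=N=k^2$. Set $\xi(t):=\sqrt n\,\xi_i$ on the $i$th cell of length $1/n$. The law of this function is in $\mathbf P(\varepsilon)$.

For a fixed function $s$, write $Z^s$ for the process (4.4). Let $\bar s$ be the average of $s$ on each block of $K$ cells, and zero on an incomplete last block. By the Cameron-Martin formula,

$$d_{TV}(Z^s,Z^{\bar s})\le\tfrac12\|s-\bar s\|_{L^2}\to0.$$

Drifts that are constant on cells do not affect the Brownian bridges within the cells, and these bridges are independent of the cell increments. So (2.3) applies with $h_i$ equal to $n^{-1/2}$ times the value of $\bar s$ on the $i$th cell:

$$d_{TV}(Z^{\bar s},Z^0)\le(\log k)^{-\gamma'/2}\|s\|_{L^2}+o(1)\to0.$$

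By dominated convergence, the joint law of $(X,Z)$ is within $o(1)$ in total variation of a product law. For bounded $X$, this implies $E\|E[X\mid Z]-EX\|^2\to0$. Truncation in $L^2$ gives the general case. The constant estimator $EX$ provides the reverse inequality in (4.5). QED

The patches in this proof have length at most $1/k$, so that requiring patches to be short does not help. Nor does knowledge of their law. Rásonyi, Schachermayer, and Warnung [17] showed that a Brownian drift can be hidden by a stochastic integral transformation. Here the signal is hidden by a symmetric additive disturbance that is independent of it and vanishes most of the time.

## 5. Conclusion

This paper determines the exponent of the minimax risk under independent symmetric patches of outliers, for a location parameter and for the output of a rapidly sampled linear system. A noise that is least favorable in this sense spreads its contamination thinly over many time scales. The matching estimator bounds the influence of intervals on all of those scales. Its analysis rests on the identity (3.2), which ties the slope lost at each scale to the variance removed there.

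The results identify an exponent, and not an exact saddle point or a leading constant. The parameters in Section 3 are chosen for the proof and take effect only for extremely large $k$, so the estimator is not proposed as a practical design. The filter of Theorem 4.1 uses a moving window whose length depends on $\varepsilon$, and is not a fixed-dimensional recursion.

Problems that remain open include the factor $(\log k)^{o(1)}$ in (3.18), patches whose length is comparable to the sample size or to the memory of the filter, recursive versions based on stochastic approximation, and patches in the process noise.
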